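\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Build}{\textsc{Build}}
\newcommand{\Update}{\textsc{Update}}
\newcommand{\List}{\textsc{List}}

\title{Fully-Dynamic Near-Optimal Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give the first fully dynamic algorithms that keep a decision tree provably close to the best decision tree for the current data. Earlier dynamic algorithms certify only that each split is nearly greedy, and such a tree can be deeper than necessary by a factor linear in the number of examples. With $d$ real-valued features, at most $n$ examples and any number of labels, our main algorithm maintains a tree that classifies every example correctly and, with high probability, has average depth within a factor $O(\log n)$ of the minimum. It takes worst-case time $O(d^2\log^6 n)$ per insertion or deletion. The ratio is the best possible even offline, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On noisy data the same bounds hold for the average depth plus any multiple of the training error. A second, deterministic algorithm has ratio $O(\log^2 n)$ and amortized time $O(d\log^5 n)$, nearly the time needed to read one example. Height behaves differently: maintaining an $n^{o(1)}$-approximation in time $\operatorname{poly}(d)\,n^{1-\delta}$ would solve Orthogonal Vectors in truly subquadratic time.
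\end{abstract}

\section{Introduction}\label{sec:intro}
A decision tree classifies a point by testing its features one at a time. A good tree is accurate and makes few tests, since the tests are what a prediction costs to compute and to explain. Minimizing the average number of tests among the trees that fit the data is the classical \emph{optimal decision tree} problem. It is NP-hard~\cite{HR76}, and the best approximation ratio attainable in polynomial time is $\Theta(\log n)$ unless $\mathrm P=\mathrm{NP}$~\cite{CPR11,GNR,CLS}.

Bressan, Damay and Sozio~\cite{BDS} began the study of decision trees in the \emph{fully dynamic} setting, where examples are inserted and deleted in any order. In the problems that motivated them, such as clustering and densest subgraph, a dynamic algorithm is judged by its approximation ratio. For trees they adopted a local requirement, called feasibility: leaves are nearly pure, and every split has Gini gain within an additive constant of the best. They chose an additive tolerance because a constant number of updates can destroy a multiplicative one.

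Feasibility does not bound the cost of the tree. Take $n$ examples spread evenly over the four values of two bits, label each by the XOR of these bits, and give each a private indicator feature. A tree of depth $2$ fits the data. Yet if the examples are split off one by one, rotating among the four groups, then all gains stay $O(1/n)$ for $n/2$ steps. So there is a feasible tree of average depth $\Omega(n)$. We therefore ask for a multiplicative guarantee on the whole tree: \emph{can the offline approximation ratio be kept under updates, in time polylogarithmic in $n$?}

The difficulty is that the optimum is unstable. Let the data consist of equally many copies of each of the $d$ unit vectors, all with label $0$. Inserting the zero vector with label $1$ raises the optimal average depth from $0$ to about $d/2$. The algorithms of~\cite{BDS,BS} rebuild a node after a fixed fraction of its examples has changed, and those updates pay for reading the examples again. Here one update can force a new top of the tree, and there is no time to route the old examples through it.

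We overcome this in two ways. The first is to measure a node by its \emph{dissenters}, the examples that do not carry its majority label. We show that a near-optimal subtree can be built in time proportional to the number of dissenters, up to a factor $d^2\operatorname{polylog} n$, and that it stays near-optimal for a proportional number of updates. The majority is seen only through samples. These are thinned on the way down so that, wherever they run out, the resulting loss is paid for by an ancestor. The second way uses no sampling. It rests on a property of greedy decision lists: the examples on the minority side of any one split make only linearly many tests in the list, in total. Hence a rapidly changing shortcut can be placed in front of a slowly changing list without rerouting any example.

Our contributions are the following.
\begin{itemize}
\item We maintain an $O(\log n)$-approximation of the optimal decision tree in worst-case update time $O(d^2\log^6 n)$, against an adaptive adversary. The objective may also charge any penalty $\lambda$ per misclassified example, and the bounds do not depend on $\lambda$ (Theorem~\ref{thm:main}).
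\item We maintain an $O(\log^2 n)$-approximation deterministically in amortized time $O(d\log^5 n)$ (Theorem~\ref{thm:det}).
\item We show that feasibility and near-optimal depth can be maintained together (Theorem~\ref{thm:feas}). When all labels are distinct, which is the original problem of Hyafil and Rivest, this gives ratio $O(\log n)$ for both average depth and height in amortized time $O(d\log^3 n)$.
\item We show that with two labels, approximating the minimum height polynomially faster than by recomputation would give a truly subquadratic algorithm for Orthogonal Vectors (Theorem~\ref{thm:height}).
\end{itemize}
For general labels we obtain the optimal ratio and the near-optimal time with two different algorithms, and we do not know whether one algorithm can have both. As in the offline problem, the guarantees concern depth and training error, and not the number of nodes. They matter most for features with repeated values, such as binary, categorical or sparse ones, since a feature without ties always allows depth $O(\log n)$.

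\medskip
\noindent\textbf{Related Work.}
The closest dynamic results are those of~\cite{BDS} and of Bressan and Sozio~\cite{BS}, who obtain worst-case update times for feasibility and for general greedy rules. Hoeffding trees~\cite{DH00} and recent streaming algorithms~\cite{TV26,Tat26} also concern the quality of individual splits. To our knowledge, the only previous way to keep a polylogarithmic ratio to the optimal tree was to recompute it after each update.

Offline, logarithmic ratios are known for distinct labels~\cite{KPB99,GNR,Szy26} and, by Cicalese, Laber and Saettler~\cite{CLS}, for general labels and for average depth and height at once. Zhang and Gionis~\cite{ZG} combine such a guarantee with impurity-based splitting. From~\cite{GNR,CLS} we take the plan of stacking logarithmically many paths, each found by greedy coverage and charged to the optimum. Bounding the optimum by following a majority point is an older idea, see~\cite{Heg95}. The rebuilding counters follow~\cite{BDS}, and rebuilding in the background follows~\cite{Ove83,BS}. Theorem~\ref{thm:det} uses the dynamic set cover algorithm of Gupta, Krishnaswamy, Kumar and Panigrahi~\cite{GKKP}, and a variant of their stability condition. Reductions from Orthogonal Vectors~\cite{Wil05} to dynamic problems follow a pattern established in~\cite{AV14}.

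\section{Preliminaries}\label{sec:prelim}
Proofs not given in the main text appear in the Appendix. An \emph{example} is a pair $(x,y)$ with $x\in\R^d$ and $y$ in an arbitrary ordered set of labels. Copies of an example carry distinct identifiers, so we treat multisets as sets. A set is \emph{consistent} if examples with the same $x$ have the same label. A \emph{majority label} of a set is a most frequent one. Once it is chosen, the examples with other labels are the \emph{dissenters}. Any other label occurs in at most half of the set.

A \emph{split} is a test $x_j\le t$ or $x_j<t$, and its two sides are \emph{halfspaces}. A \emph{box} is an intersection of halfspaces. For $B\subseteq\R^d$ we write $A[B]$ for the examples of $A$ that lie in $B$. Comparisons, arithmetic and drawing a uniform random index take constant time.

\medskip
\noindent\textbf{Decision trees.}
A decision tree $T$ has a split at each internal node and a label at each leaf. We write $T(x)$ for the label reached by $x$ and $\depth_T(x)$ for the number of splits on its path. The tree \emph{fits} $S$ if $T(x)=y$ for all $(x,y)\in S$.

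\begin{definition}
Let $\lambda\in(0,\infty]$. The \emph{loss} of $(x,y)$ in $T$ is $\depth_T(x)$ if $T(x)=y$, and $\depth_T(x)+\lambda$ otherwise. We let $\cost_\lambda(T,S)$ be the average loss over $S$, and $\OPT_\lambda(S)=\min_T\cost_\lambda(T,S)$.
\end{definition}
For consistent $S$, the value $\OPT_\infty(S)$ is the minimum average depth of a tree that fits $S$.

The Gini index of $A$ is $g(A)=1-\sum_y\pi_y^2$, where $\pi_y$ is the frequency of label $y$, and $g(\emptyset)=0$. A split of $A$ into $A_-,A_+$ has gain $g(A)-\frac{|A_-|}{|A|}g(A_-)-\frac{|A_+|}{|A|}g(A_+)$. Following~\cite{BDS}, with no pruning thresholds, a tree is \emph{$(\alpha,\beta)$-feasible} if the following hold for the examples reaching each node. A node of Gini index $0$ is a leaf, and a node of Gini index at least $\alpha$ is internal. Each split has gain within $\beta$ of the maximum. Each leaf carries a majority label.

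\medskip
\noindent\textbf{Algorithms.}
An \emph{update} inserts an example into the \emph{active set} $S$, initially empty, or deletes an active example. A bound $n\ge2$ on $|S|$ is known. An algorithm \emph{maintains} $T$ if, between updates, the path of any point in $T$ can be followed in constant time per split.

\medskip
\noindent\textbf{Greedy lists.}
A \emph{list} of halfspaces $h_1,\dots,h_k$ is evaluated in order until one contains the point. It has $k+1$ \emph{cells}: the boxes $h_i\setminus(h_1\cup\dots\cup h_{i-1})$, and a last cell of uncovered points. For $o\in\R^d$ let $\F(o)$ consist of the $2d$ halfspaces $\{x_j<o_j\}$ and $\{x_j>o_j\}$. Their union is $\R^d\setminus\{o\}$, and every halfspace that misses $o$ lies inside one of them.

The procedure $\List(R,P,\gamma)$ takes nonempty multisets $R,P$ and $\gamma\in(0,1/32]$. Let $\nu$ be the average of the uniform distributions on $R$ and on $P$. The \emph{center} $o$ is a coordinatewise median of $\nu$, so each member of $\F(o)$ has mass at most $1/2$. Medians are always chosen among attained values. The procedure repeatedly appends an unused member of $\F(o)$ with the largest uncovered mass. It stops when the covered mass reaches $\gamma$ or the length reaches $2d$. In the latter case the last cell is $\{o\}$, which we call the \emph{point cell}.

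\begin{lemma}\label{lem:list}
$\List(R,P,\gamma)$ takes time $O(d(|R|+|P|))$. If it returns a list of length $k$, then:
\begin{enumerate}
\item every cell other than the point cell has mass at most $1-\gamma$;
\item every intersection of at most $(k-1)/(32\gamma)$ halfspaces containing $o$ contains at least $7/8$ of $R$ and at least $7/8$ of $P$.
\end{enumerate}
\end{lemma}

\section{Fully Dynamic Near-Optimal Decision Trees}\label{sec:dyn}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,\infty]$ and let $c>0$ be a constant. There is a randomized algorithm with worst-case update time $O(d^2\log^6 n)$ that maintains an explicit decision tree $T$ such that, after any given update, with probability at least $1-n^{-c}$,
\[
\cost_\lambda(T,S)\le O(\log n)\cdot\OPT_\lambda(S).
\]
This holds even if the updates depend on all earlier random choices. If $\lambda=\infty$, then $T$ fits $S$ with certainty whenever $S$ is consistent. The hidden constants depend only on $c$.
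\end{theorem}

The next two results are deterministic. They assume that the active set is always consistent.

\begin{theorem}\label{thm:det}
There is a deterministic algorithm with amortized update time $O(d\log^5 n)$ that maintains a tree that fits $S$ and has average depth $O(\log^2 n)\cdot\OPT_\infty(S)$. The tree is stored with repeated subtrees shared.
\end{theorem}

\begin{theorem}\label{thm:feas}
Let $\alpha,\beta\in(0,1]$. There is a deterministic algorithm with amortized update time $O\big(\frac{d\log^3 n}{\alpha\beta^3}\big)$ that maintains an explicit $(\alpha,\beta)$-feasible tree. Its average depth is $O(\log n)\cdot(\OPT_\infty(S)+1/\beta)$. Its height is $O(\log n)\cdot(h^*+1/\beta)$, where $h^*$ is the minimum height of a tree that fits $S$.
\end{theorem}

If all labels are distinct, every set of two or more examples has Gini index at least $1/2$. So with $\alpha=1/2$ and $\beta=1$ the tree of Theorem~\ref{thm:feas} fits $S$, and both ratios are $O(\log n)$.

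Theorems~\ref{thm:det} and~\ref{thm:feas} are proved in Appendix~\ref{apx:dyn}. Here we prove Theorem~\ref{thm:main}. For a large constant $C=C(c)$, put
\[
H_0=\lceil70\ln n\rceil,\qquad H=H_0+\lceil2\log_2n\rceil+2,\qquad m=\lceil Cd\ln n\rceil .
\]

\noindent\textbf{Stages.}
The tree is a hierarchy of \emph{stages}. A stage $v$ is either a leaf, or a list of length $k_v\le2d$ with one child stage per cell. Its \emph{level} is its number of proper ancestors, and $B_v$ is the box of points that reach it. There are two kinds of stages.
\begin{itemize}
\item An \emph{exact} stage has as its \emph{data} all active examples in $B_v$. The root is exact. So is the child for a point cell, which is called a \emph{point stage} and is always a leaf.
\item A \emph{sampled} stage receives from its parent a label $y_v$ and a finite sequence $R_v$ of examples. Neither changes when $v$ is rebuilt. Its data are only the active examples in $B_v$ whose label is not $y_v$.
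\end{itemize}
Let $\tau_v$ be the time of the data on which $v$ was last built. The counter $c_v$ is the number of updates in $B_v$ after time $\tau_v$. Building a stage rebuilds all its descendants, so $\tau_u\ge\tau_v$ when $u$ is below $v$.

For exact $v$, let $A_v$ be its data at time $\tau_v$. For sampled $v$, let $A_v=A_b[B_v]$, where $b$ is the nearest exact ancestor of $v$, called its \emph{origin}. In both cases let $a_v=|A_v|$. A sampled stage does not know $a_v$. If $|R_v|\ge m$, it uses the estimate $\hat a_v=ma_b/i$, where $i$ is the position in $R_b$ of the $m$-th entry of $R_v$. An exact stage uses $\hat a_v=a_v$.

\begin{algorithm}[t]
\caption{$\Build(v)$}
\begin{algorithmic}[1]
\State \textbf{if} $v$ is exact \textbf{then} $y_v\gets$ a majority label of its data
\State $P_v\gets$ the examples of its data with label other than $y_v$;\quad $p_v\gets|P_v|$;\quad $c_v\gets0$
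\State \textbf{if} $p_v=0$ or $v$ is a point stage \textbf{then} make $v$ a leaf with label $y_v$ and \textbf{return}\label{l:pure}
\State \textbf{if} $v$ is exact \textbf{then} $R_v\gets$ a new endless sequence of independent uniform draws from $A_v$
\If{the level of $v$ is less than $H_0$ and $|R_v|\ge m$}\Comment{$v$ is \emph{informed}}
  \State give $v$ the list $\List(\text{first $m$ entries of }R_v,\ P_v,\ 1/32)$
  \State \textbf{if} $\lambda p_v\le k_v\hat a_v$ \textbf{then} make $v$ a leaf with label $y_v$ and \textbf{return}\label{l:stop}
\Else\Comment{$v$ is \emph{blind}}
  \State give $v$ a list of all of $\F(o)$, where $o$ is a coordinatewise median of $P_v$
\EndIf
\State $q_v\gets\lceil 2dHm\,p_v/k_v\rceil$
\If{$v$ is exact and $a_v\le q_v$}
  \State create exact children and distribute $A_v$ among them
\Else
  \State create sampled children with label $y_v$ and distribute $P_v$ among them
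  \State distribute the first $\min(q_v,|R_v|)$ entries of $R_v$ among them, in order\label{l:cut}
\EndIf
\State \textbf{if} $k_v=2d$ \textbf{then} replace the child for the point cell by a point stage
\State call \Build\ on every child
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Update(v,\text{an update of }(x,y))$}
\begin{algorithmic}[1]
\State bring the data of $v$ up to date;\quad $c_v\gets c_v+1$
\State \textbf{if} $c_v>p_v/200$ \textbf{then} $\Build(v)$
\State \textbf{else if} $v$ is not a leaf \textbf{then} call \Update\ on the child whose box contains $x$
\end{algorithmic}
\end{algorithm}

We say that $v$ \emph{cuts} if it executes line~\ref{l:cut} of \Build\ with $|R_v|>q_v$. The choice of $q_v$ serves two purposes. Routing $q_v$ entries through $k_v$ tests takes time proportional to $p_v$, whatever $k_v$ is. A stage with a long list passes on fewer entries, but it also certifies a large optimum, and so it can pay for descendants that run out of them.

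Endless sequences are generated on demand, and finite ones are arrays whose entries remember their original positions. The data of a stage are kept in persistent balanced search trees~\cite{DSST}. One is ordered by label and identifier and stores subtree sizes, and another orders the labels by frequency. An update, a uniform draw, a majority label and each listed dissenter then cost $O(\log n)$, and a copy costs $O(1)$. A global persistent dictionary maps each point $x$ to such a structure for $S[\{x\}]$. It supplies the data of a point stage in time $O(d\log n)$; note that the center of $v$ lies in $B_v$.

Call a stage \emph{fresh} if $c_v\le p_v/100$. A stage will only be built on data from a time at which its proper ancestors were fresh. A child $u$ of $v$ has at most as many dissenters as it has examples with label other than $y_v$, so
\begin{equation}\label{eq:child}
p_u\le|P_v[B_u]|+c_v .
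\end{equation}

\begin{lemma}\label{lem:time}
For all random choices, every stage has level less than $H$. Moreover, for some $U=O(d^2\log^5n)$, a call $\Build(v)$ that finds $p$ dissenters, followed by $j$ calls of \Update\ on $v$, takes time at most $U(p+1+j)$.
\end{lemma}
\begin{proof}
Internal stages of level at least $H_0$ are blind. If $u$ is a child of a blind stage $v$ and is not a point stage, then $p_u\le0.51p_v$ by~\eqref{eq:child}. An internal stage has $1\le p_v\le n$, and the bound on the levels follows.

Consider the work of \Build\ at one stage with $p_v\ge1$. It draws at most $q_v$ examples, as $q_v\ge m$. It computes the list in time $O(d(m+p_v))$. It routes at most $q_v+p_v$ examples, in time $O(k_v+\log n)$ each. It spends $O(d\log n)$ on the point stage and on children without dissenters. The total is $O(dHm\,p_v\log n)=O(p_vd^2\log^3n)$. By~\eqref{eq:child} with $c_v=0$, the stages created at any one level have at most $p$ dissenters in all. So the whole call takes time $O((p+1)d^2\log^4n)$.

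Apart from rebuilding, \Update\ takes time $O(H(d+\log n))$ and increments at most $H$ counters. When it rebuilds a stage $u$, that stage has at most $p_u+c_u\le201c_u$ dissenters, and $c_u\ge1$ is reset. Charging $O(d^2\log^4n)$ to each increment completes the proof.
\end{proof}

\begin{lemma}\label{lem:wc}
In worst-case time $O(d^2\log^6n)$ per update, one can maintain a hierarchy in which every stage is fresh between updates.
\end{lemma}
\begin{proof}
Call the stages of the current tree \emph{live}. An update descends through the live stages that contain it. At each such stage $v$ it updates the data, increments $c_v$, and advances a background \emph{job} owned by $v$.

The first update to reach $v$ after it becomes live starts the job, which is to run \Build\ on a copy of $v$. Each later update is queued, with the current version of the global dictionary, and the job applies \Update\ to its copy for the queued updates in order. Each update that reaches $v$ gives the job $W=402U$ steps. If the job runs out of work, its hierarchy replaces $v$ and all descendants of $v$, and the descent ends. The replaced stages and their jobs are discarded. An update thus takes time $O(HW)$.

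A stage becomes live with $c_v\le p_v/200$, because \Update\ preserves this inequality. Suppose that $j>p_v/200$ updates have reached it since. The copy had at most $2p_v+1$ dissenters. By Lemma~\ref{lem:time}, the job needs at most $U(2p_v+1+j)\le Wj$ steps, so it has run out of work. A stage that is still live therefore has $c_v\le p_v/200+p_v/200$.
\end{proof}

From now on we fix a time between updates and consider only the live stages.

\begin{lemma}\label{lem:sample}
With probability at least $1-n^{-c}$, the following hold.
\begin{enumerate}
\item If $v$ is informed, then $a_v/2\le\hat a_v\le2a_v$. Moreover, for every box $B$, the fraction of the first $m$ entries of $R_v$ that lie in $B$ is within $1/100$ of $|A_v[B]|/a_v$.
\item If $u$ is blind, then $u$ is sampled. Its nearest proper ancestor $f$ that cuts is informed, and $a_u\le4ma_f/q_f$.
\end{enumerate}
\end{lemma}

Assume these conclusions, and assume that $\OPT_\lambda(S)$ is finite. Fix an optimal tree $T^*$. Let $\opt(B)$ be the total loss of $S[B]$ in $T^*$, and let $\opt=\opt(\R^d)$. For an informed stage put
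\[
w_v=\min(k_va_v,\ \lambda p_v).
\]
Line~\ref{l:stop} of \Build\ and Lemma~\ref{lem:sample} give
\begin{equation}\label{eq:w}
k_va_v\le2w_v\ \text{ if $v$ is internal},\qquad \lambda p_v\le2w_v\ \text{ if $v$ is a leaf}.
\end{equation}
Let $X$ be the union, over all exact stages $b$ that cut, of $P_b$ and of the examples inserted in or deleted from $B_b$ after time $\tau_b$. These stages have disjoint boxes, since the only exact stages below them are point stages. For every sampled stage $v$,
\begin{equation}\label{eq:X}
P_v\subseteq X,\qquad S[B_v]\subseteq A_v\cup X,\qquad\text{and all of $A_v\setminus X$ is active and has label $y_v$.}
\end{equation}

\begin{lemma}\label{lem:lower}
We have $2d|X|\le3\opt$. Moreover, $\sum_vw_v\le15\opt$ for every family of informed stages with disjoint boxes.
\end{lemma}
\begin{proof}
Let $v$ be informed, with center $o$. Follow $o$ in $T^*$ for $k_v-1$ splits, or until a leaf is reached. Let $z$ be the resulting node. By Lemmas~\ref{lem:list} and~\ref{lem:sample}, at least $(7/8-1/100)a_v$ examples of $A_v$ reach $z$. By Lemma~\ref{lem:list} and freshness, so do at least $0.85p_v$ active examples of $P_v$. If $z$ is internal, every example reaching it has depth at least $k_v$ in $T^*$.

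Suppose that $v$ is exact. Then at least $0.85a_v$ active examples of $A_v$ reach $z$. If $z$ is internal, $\opt(B_v)\ge0.85k_va_v$. If $z$ is a leaf with label $y_v$, it makes at least $0.85p_v$ errors in $B_v$. If it is a leaf with another label, it makes at least $0.85a_v-a_v/2\ge p_v/3$ errors there. In every case
\begin{equation}\label{eq:exact}
w_v\le3\opt(B_v).
\end{equation}
An exact stage $b$ that cuts is informed by Lemma~\ref{lem:sample}. It has $a_b>q_b$ and $\lambda p_b>k_ba_b$. Hence
\[
2d\,|X[B_b]|\le4dp_b\le k_bq_b\le k_ba_b=w_b\le3\opt(B_b),
\]
and summing over $b$ proves the first claim.

Now suppose that $v$ is sampled. If $|X[B_v]|>a_v/4$, then $w_v\le2da_v\le8d|X[B_v]|$. Otherwise,~\eqref{eq:X} shows that $p_v\le a_v/4$, and that at least $a_v/2$ active examples in $B_v$ with label $y_v$ reach $z$. If $z$ is internal, $\opt(B_v)\ge k_va_v/2$. If $z$ is a leaf, it errs on all these examples or on all active examples of $P_v$ that reach it, so $\opt(B_v)\ge\lambda p_v/2$.

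Together with~\eqref{eq:exact}, this gives $w_v\le3\opt(B_v)+8d|X[B_v]|$ for every informed stage. Summing, and using the first claim, proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The time bound is Lemma~\ref{lem:wc}.

\emph{Depth.} Fix a level. The active examples make at most $\sum_vk_v|S[B_v]|$ tests at this level, where the sum is over its internal stages. By freshness and~\eqref{eq:X}, we have $|S[B_v]|\le2a_v$ for exact $v$, and $|S[B_v]|\le a_v+|X[B_v]|$ for sampled $v$. The terms involving $X$ contribute at most $2d|X|\le3\opt$. By~\eqref{eq:w} and Lemma~\ref{lem:lower}, the remaining terms of the informed stages contribute at most $\sum_v4w_v\le60\opt$.

Group the blind stages $u$ of this level by the ancestor $f$ of Lemma~\ref{lem:sample}. Each $P_u$ is nonempty, and its examples either belong to $P_f$ or were inserted after time $\tau_f$. The boxes $B_u$ are disjoint, so the group of $f$ has at most $p_f+c_f\le2p_f$ members. Therefore
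\[
\sum_u2d\,a_u\ \le\ \sum_f2p_f\cdot2d\cdot\frac{4ma_f}{q_f}\ \le\ \frac8H\sum_fk_fa_f\ \le\ \frac{16}H\sum_fw_f\ \le\ 240\opt .
\]
The last step applies Lemma~\ref{lem:lower} to each of the at most $H$ levels on which the stages $f$ lie. Each level thus accounts for at most $303\opt$ tests, and the total depth is at most $303H\opt$.

\emph{Errors.} A leaf with $p_v=0$ has $c_v=0$ and makes no error. Any other leaf makes at most $p_v+c_v$ errors. Let $\lambda$ be finite. By~\eqref{eq:w}, the leaves created at line~\ref{l:stop} pay at most $\sum_v2\lambda p_v\le60\opt$ in penalties. In the box of a point stage, every tree makes at least $p_v-c_v\ge(p_v+c_v)/2$ errors. So the point stages pay at most $2\opt$. The total loss is $O(H)\opt$, as required.

If $\lambda=\infty$, line~\ref{l:stop} creates no leaf. If also $S$ is consistent, some tree makes no error, so a point stage has $p_v-c_v\le0$ and hence $p_v=0$. Thus $T$ fits $S$. This last argument does not use Lemma~\ref{lem:sample}.
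\end{proof}

\section{Lower Bounds}\label{sec:lb}
Reading an example takes time $\Omega(d)$, so the time in Theorem~\ref{thm:det} is optimal up to logarithmic factors. The ratio in Theorem~\ref{thm:main} is optimal by the known connection to set cover~\cite{CPR11,CLS}, which in our setting is as follows. Given $N$ elements and $d$ sets, insert the incidence vector of each element with label $0$, and $N$ copies of the zero vector with label $1$. A cover of size $\kappa$ gives a fitting tree of height $\kappa$. Conversely, the features that a fitting tree tests on the zero vector form a cover, of size at most twice the average depth. By~\cite{DS14}, ratio $o(\log n)$ with polynomial update time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Offline, height is as easy to approximate as average depth~\cite{CLS}. Indeed, the construction behind Theorem~\ref{thm:feas}, run once with $\alpha=1/n$ and $\beta=1$, gives a fitting tree with ratio $O(\log n)$ in time $O(nd\log^2n)$. Under updates the two objectives separate.

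In the Orthogonal Vectors problem (OV) we are given sets $V_0,V_1\subseteq\{0,1\}^D$ of $N$ vectors each, and must decide whether some $u\in V_0$ and $v\in V_1$ are orthogonal. The OV hypothesis states that there is no $\varepsilon>0$ for which OV can be solved in time $O(N^{2-\varepsilon})$ for all $D=O(\log N)$. Since related hypotheses were recently refuted~\cite{AV26}, we state our result as an unconditional reduction.

\begin{theorem}\label{thm:height}
Let $a\ge1$, $\delta\in(0,1]$ and $\rho(n)=n^{o(1)}$. Suppose that, for consistent sets with binary features and two labels, an algorithm with amortized update time $O(d^an^{1-\delta})$ maintains a tree with the following property. At each time, with probability at least $2/3$ against an oblivious adversary, the tree fits $S$ and has height at most $\rho(n)$ times the minimum. Then for every constant $c$, OV with $D\le c\log_2N$ has a bounded-error algorithm running in time $O(N^{2-\delta/2})$.
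\end{theorem}
\begin{proof}
Let $b=\lceil4ac/\delta\rceil$, and divide the $D$ coordinates into $b$ groups of nearly equal size. Create a feature $(i,w)$ for each group $i$ and each binary string $w$ on that group. Then $d=O(N^{c/b})$, so $d^a=O(N^{\delta/4})$. We identify a binary point with the set of its features equal to $1$. Writing $v_i$ for the restriction of $v$ to group $i$, let
\[
x^v=\{(i,v_i):i\le b\}\quad(v\in V_1),\qquad Z_u=\{(i,w):w\perp u_i\}\quad(u\in V_0).
\]
Then $u\perp v$ if and only if $x^v\subseteq Z_u$.

Let $s=\lceil N^{\delta/(8(b+1))}\rceil$ and $M=\lceil s^{b+1}\ln^2N\rceil$. Draw sets $Q_1,\dots,Q_M$ of features, including each feature in each set independently with probability $1/s$. Fix a set $I$ of $b$ features and a disjoint set $J$ of at most $s$ features. A given $Q_t$ contains $I$ and avoids $J$ with probability at least $s^{-b}/4$. There are at most $(d+1)^{b+s}$ pairs $(I,J)$. So, except with probability $(d+1)^{b+s}e^{-s\ln^2N/4}=o(1)$, every pair has such a $Q_t$. Assume this.

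Insert all the points $Z_u\cap Q_t$ with label $0$, and let $n=NM+1$. If one of them equals some $x^v$, there is an orthogonal pair and we stop. Otherwise, for each $v\in V_1$ in turn, insert $(x^v,1)$, check whether the path of $x^v$ has more than $s$ splits, and delete $(x^v,1)$.

Suppose that $v$ has no orthogonal partner. Then no example with label $0$ contains $x^v$, and testing the $b$ features of $x^v$ gives a fitting tree. A correct output therefore has height at most $b\rho(n)$, which is at most $s$ for large $N$.

Suppose instead that $u\perp v$, and that the path of $x^v$ has at most $s$ splits. Let $J$ be the set of features outside $x^v$ tested on this path. Choose $Q_t$ containing $x^v$ and avoiding $J$. Then $Z_u\cap Q_t$ agrees with $x^v$ on every tested feature. It reaches the same leaf and has the other label, so the tree does not fit $S$.

Each check thus decides, with probability at least $2/3$, whether $v$ has a partner. We run $O(\log N)$ independent copies of the algorithm and take majorities. Each copy makes $O(n)$ updates, and $n=N^{1+\delta/8+o(1)}$. The total time is
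\[
N^{\delta/4+(1+\delta/8)(2-\delta)+o(1)}=N^{2-\delta/2-\delta^2/8+o(1)}.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}
The best offline approximation ratio for the average depth of a decision tree can be kept under arbitrary insertions and deletions, in worst-case time polylogarithmic in the number of examples. The corresponding statement for height would refute the OV hypothesis. The main question left open is whether ratio $O(\log n)$ is possible in time $d\operatorname{polylog}n$ for general labels. We have not optimized constants or logarithmic factors, and we have not evaluated the algorithms experimentally.

\appendix
\section{Appendix}

\subsection{Supplementary material for Section~\ref{sec:prelim}}

\subsubsection{Proof of Lemma~\ref{lem:list}.}
Weighted medians can be found in linear time. We keep the uncovered mass of each member of $\F(o)$, at cost $O(d)$ per newly covered point. At most $\min(2d,|R|+|P|)$ choices cover new mass, and each takes a further $O(d+|R|+|P|)$ time. Once no choice covers new mass, all remaining halfspaces are appended in time $O(d)$.

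Each of the first $k$ cells has mass at most $1/2$. Unless it is the point cell, the last cell has mass at most $1-\gamma$ by the stopping rule. This proves item~1.

Item~2 is trivial for $k=1$. Otherwise the first $k-1$ choices cover mass less than $\gamma$. The masses they add are nonincreasing, so after these choices every member of $\F(o)$ has uncovered mass less than $\gamma/(k-1)$. Any $(k-1)/(32\gamma)$ or fewer members of $\F(o)$ therefore cover mass at most $\gamma+1/32\le1/16$. The complement of the given intersection lies in such a union. Since $\nu$ is the average of two distributions, the complement has mass at most $1/8$ under each of them. \qed

\subsection{Supplementary material for Section~\ref{sec:dyn}}\label{apx:dyn}

\subsubsection{Proof of Lemma~\ref{lem:sample}.}
Consider the sequence $R_b$ of an exact stage $b$. For a box $B$, let $\mu(B)=|A_b[B]|/a_b$, and let $N_t(B)$ count the entries in $B$ among the first $t$. Call $R_b$ \emph{accurate} if
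\begin{equation}\label{eq:acc}
|N_t(B)-t\mu(B)|\le\tfrac1{300}\max(N_t(B),m)\qquad\text{for all boxes $B$ and all $t\le n+m$.}
\end{equation}
This inequality follows from $|N_t(B)-t\mu(B)|\le\frac1{301}\max(t\mu(B),m)$. By the Chernoff bound, the latter fails for given $B$ and $t$ with probability at most $2e^{-m/(3\cdot301^2)}$. Boxes cut at most $(n+1)^{2d}$ different subsets out of $A_b$. So, conditionally on everything that happened before its first draw, $R_b$ is inaccurate with probability at most
\[
2(n+m)(n+1)^{2d}e^{-m/(3\cdot301^2)}.
\]
The root is fresh, so all live sequences were started during the last $n+1$ updates. These updates start at most $(n+1)HW$ sequences. For large $C$, all of them are accurate with probability at least $1-n^{-c}$, however the updates were chosen. Assume this.

\emph{Item 1.} Let $v$ be informed. Let $b$ be its origin, or $b=v$ if $v$ is exact. The sequence $R_v$ consists of the entries in $B_v$ of an initial segment of $R_b$. Let $i\le n+m$ be the position in $R_b$ of its $m$-th entry. Then $N_i(B_v)=m$, so $|i\mu(B_v)-m|\le m/300$. This gives the claim on $\hat a_v$. For a box $B$, put $B'=B\cap B_v$ and $r=\mu(B')/\mu(B_v)$. Then
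\[
|N_i(B')-rm|\le|N_i(B')-i\mu(B')|+r\,|i\mu(B_v)-m|\le m/150 .
\]

\emph{Item 2.} Call a stage \emph{rich} if \Build\ does not return at line~\ref{l:pure} and $|R_v|\ge m$. The ancestors of a rich stage are rich. We first show that every rich stage is informed.

Let $u$ be a child of an informed stage $v$, other than a point stage. Suppose its cell holds a fraction $r$ of the first $m$ entries of $R_v$ and a fraction $r'$ of $P_v$. By Lemma~\ref{lem:list}, $(r+r')/2\le31/32$. If $u$ is sampled then $a_u=|A_v[B_u]|$, and if $u$ is exact then $a_u\le|A_v[B_u]|+a_v/100$. By item~1, $a_u\le(r+0.02)a_v$ in both cases. By~\eqref{eq:child}, $p_u\le(r'+0.01)p_v$. Hence
\[
a_up_u\le(31/32+0.015)^2a_vp_v\le0.97\,a_vp_v .
\]
A rich stage $u$ at level $H_0$ would thus have $1\le a_up_u\le0.97^{H_0}n^2<1$. So all rich stages have level less than $H_0$, and are informed.

It follows that a blind stage $u$ has $|R_u|<m$, and is therefore sampled. Its origin $b$ cuts, so $f$ exists. Since $|R_f|>q_f\ge m$, the stage $f$ is rich and hence informed. Let $t$ be the position in $R_b$ of the $q_f$-th entry of $R_f$. No stage strictly between $f$ and $u$ discards entries, so $N_t(B_u)=|R_u|<m$, while $N_t(B_f)=q_f$. By~\eqref{eq:acc}, $t\mu(B_u)\le2m$ and $t\mu(B_f)\ge q_f/2$. Dividing gives $a_u/a_f\le4m/q_f$. \qed

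\subsubsection{Proof of Theorem~\ref{thm:det}.}
We use the following result~\cite[Theorem~1.2(a)]{GKKP}. Suppose elements are inserted and deleted, at most $n$ are present at a time, and each lies in at least one and at most $f$ sets. Then a set cover within a factor $O(\log n)$ of the minimum can be maintained deterministically in amortized time $O(f\log n)$.

\medskip
\noindent\textbf{Blocks.}
We maintain a hierarchy of lists, called \emph{blocks}, that ignores the labels. Let $S_v$ be the set of active examples that these lists route to block $v$. Let $A_v$ be this set when $v$ was built, and let $a=|A_v|$.

If $a\le1$, the block is a leaf. Otherwise we run $\List(A_v,A_v,1/32)$, with center $o$, and drop the entries that cover no new example. The block is \emph{regular} if the list covers at least $a/32$ examples, and \emph{degenerate} otherwise. In a degenerate block all uncovered examples lie at $o$, and the child for the last cell is a plain leaf that only stores its examples. All other children are blocks, built recursively. Between updates, the examples of a leaf will all lie at one point, and the leaf carries their common label.

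An entry whose cell holds $r$ examples at construction gets \emph{rank} $\lfloor\log_2r\rfloor$. Ranks are nonincreasing along the list. The last cell gets rank $\ell_0$, defined as the rank of the last entry if $v$ is regular, and as $-2$ if $v$ is degenerate. An example has the rank of its cell. We maintain the following condition.
\begin{quote}
\emph{Stability.} For all $h\in\F(o)$ and $\ell\ge\ell_0$, fewer than $2^{\ell+2}$ examples of $S_v[h]$ have rank at most $\ell$.
\end{quote}
At construction the count is even below $2^{\ell+1}$. Indeed, the first entry of rank at most $\ell$ was a greedy choice. If there is no such entry, the block is degenerate and the count is zero. In a degenerate block, stability for $\ell=-2$ says that all examples in the last cell lie at $o$.

If $(h,\ell)$ violates stability, we \emph{repair} it by adding $h$ as a new entry of rank $\ell+1$, directly after the entries of rank at least $\ell+1$. The examples of $S_v[h]$ of rank at most $\ell$ then \emph{move} to the new cell. They are deleted from their old children, and a new child is built on them.

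Let $c_v$ count the insertions, deletions and moves at $v$ since it was built. On an insertion or deletion we update $S_v$ and $c_v$. If $c_v>a/100$, we rebuild $v$. Otherwise we pass the update to the appropriate child, make repairs until $v$ is stable, and rebuild $v$ if now $c_v>a/100$.

Deletions never violate stability. Ranks of examples only increase, and they stay between $-2$ and $\log_2n$. A repair moves at least $2^{\ell+2}$ examples, of which fewer than $2^{\ell+1}$ belong to $A_v$. So at least half of all moves raise the rank of an example inserted after the construction. It follows that there are $O(\log n)$ moves at $v$ per insertion at $v$, in the amortized sense.

A child block is always built on at most $31a/32+a/100<0.98a$ examples. Hence there are $O(\log n)$ levels.

\medskip
\noindent\textbf{The load of a halfspace.}
Every entry of rank $\ell$ received at least $2^\ell$ examples when it was created. So, between updates, the sum of $2^{\text{rank}}$ over all entries is at most $a+c_v\le2a$. In particular the current length of the list satisfies
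\[
k_v\le2K,\qquad\text{where }K=a/2^{\ell_0}.
\]
An entry of rank $\ell$ is tested only by examples of rank at most $\ell$. By stability, fewer than $2^{\ell+2}$ of these lie in any given $h\in\F(o)$. Summing over the entries,
\begin{equation}\label{eq:load}
\text{for every $h\in\F(o)$, the examples of $S_v[h]$ make at most $8a$ tests in the list of $v$.}
\end{equation}

\noindent\textbf{Shortcuts.}
Let $y_v$ be a majority label of $A_v$. Let $\kappa_v$ be the least number of members of $\F(o)$ that cover the examples of $S_v$ with label other than $y_v$. We use~\cite{GKKP} to maintain such a cover $F_v$ with $|F_v|\le O(\log n)\kappa_v$. Examples at $o$ cannot be covered and are counted separately. While one of them has a label other than $y_v$, we put $\kappa_v=|F_v|=\infty$.

The maintained tree treats a point $x$ at block $v$ as follows. If $|F_v|\ge k_v$, it evaluates the list and continues in the corresponding child. If $|F_v|<k_v$, it first tests the members of $F_v$ in turn. If none contains $x$, it answers $y_v$. As soon as one does, it evaluates the list and continues in the corresponding child. This tree fits $S$, by induction from the leaves.

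The only active examples that can arrive at $v$ are those of $S_v$, and $|S_v|\le2a$. Without the shortcut they make at most $2ak_v$ tests at $v$. With it they make at most $(2a+8a)|F_v|$ tests, by~\eqref{eq:load}. So the number of tests made at $v$ is at most
\begin{equation}\label{eq:upper}
10a\min(k_v,|F_v|)\le O(\log n)\cdot a\min(k_v,\kappa_v).
\end{equation}

\noindent\textbf{Ratio.}
Let $T^*$ be a tree of minimum average depth that fits $S$, and let $D=\depth_{T^*}(o)$. Any $K/64$ or fewer members of $\F(o)$ cover at most $a/16$ examples of $A_v$. This is clear in a degenerate block. In a regular block, all greedy choices but the last covered fewer than $a/32$ examples, and after them each halfspace held fewer than $2^{\ell_0+1}$ uncovered ones. Hence at least $0.9a$ examples of $A_v\cap S_v$ follow $o$ in $T^*$ for $\min(D,\lfloor K/64\rfloor)$ splits.

If $D>K/64$, these examples have depth at least $K/64\ge k_v/128$. Otherwise they reach the leaf of $o$, whose label must then be $y_v$. In that case every example of $S_v$ with another label leaves the path of $o$, so $\kappa_v\le D$. In both cases the total depth of $S_v$ in $T^*$ is $\Omega(a\min(k_v,\kappa_v))$. The sets $S_v$ of one level are disjoint. Summing~\eqref{eq:upper} over the $O(\log n)$ levels gives the ratio $O(\log^2n)$.

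\medskip
\noindent\textbf{Time.}
A block keeps its entries grouped by rank. For each $h\in\F(o)$ and each rank, it keeps a linked list of the examples in $h$ with that rank, together with its size. Inserting, deleting or moving an example, checking stability, and updating $F_v$ then take amortized time $O(d\log n)$ each. Building a block and its descendants takes time $O((a+1)d\log^2n)$.

Call an increment of a counter $c_v$ an \emph{event}. A new child is built on one example per move, and a rebuilt block has at most $101c_v$ examples. So all the work can be charged at $O(d\log^2n)$ per event. An update directly causes $O(\log n)$ insertions or deletions at blocks. These cause $O(\log^2n)$ moves in the amortized sense. Each move causes $O(\log n)$ deletions at lower blocks, and deletions cause no further moves. There are thus $O(\log^3n)$ events per update, and the amortized time is $O(d\log^5n)$. \qed

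\subsubsection{Proof of Theorem~\ref{thm:feas}.}
We first extend the smoothness lemma of~\cite{BDS} to any number of labels. Let $\psi(A)=|A|\,g(A)$. Adding an example with label $y$ raises $\psi$ by $\frac{|A|}{|A|+1}\|e_y-\pi\|_2^2\in[0,2]$, where $\pi$ is the vector of label frequencies and $e_y$ is a unit vector. The gain of a split, multiplied by $|A|$, equals $\psi(A)-\psi(A_-)-\psi(A_+)$. So this quantity also changes by at most $2$ per update. Since indices and gains lie in $[0,1]$, we obtain two facts.
\begin{itemize}
\item[(i)] Making $\Delta$ updates to a nonempty set $A$ changes its Gini index, and the gain of any split, by at most $3\Delta/|A|$.
\item[(ii)] A split with gain at least $\beta/2$ has at least $\beta|A|/4$ examples on each side.
\end{itemize}

\noindent\textbf{Algorithm.}
Let $\gamma=\beta/100$. All stages are exact. We use $A_v,a_v,P_v,p_v,c_v$ as in Section~\ref{sec:dyn}, and build a stage as follows.
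\begin{enumerate}
\item If $g(A_v)<\alpha/2$, it is a leaf, whose label is kept equal to a current majority label.
\item Otherwise, if some split has gain at least $\beta/2$, it consists of one split of maximum gain.
\item Otherwise it is $\List(A_v,P_v,\gamma)$.
\end{enumerate}
The children are built recursively. An update rebuilds the first stage on its path with $c_v>\alpha\gamma a_v/8$. Since $g(A_v)\le2p_v/a_v$, an internal stage has $p_v\ge\alpha a_v/4$. So, between updates, it has $c_v\le\gamma p_v/2\le\gamma a_v/2$.

\medskip
\noindent\textbf{Levels and time.}
In case~3 every cell has mass at most $1-\gamma$. This includes the point cell: its examples share one label, so it holds no dissenter or at most half of $A_v$. By~\eqref{eq:child} and the analogous bound $a_u\le|A_v[B_u]|+c_v$, every child $u$ satisfies $a_up_u\le(1-\gamma/2)^2a_vp_v$. In case~2, fact~(ii) gives $a_up_u\le(1-24\gamma)(1+\gamma)a_vp_v$. So the number of levels is $H'=O(\log n/\beta)$.

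One stage is built in time $O(d(a_v+1)\log n)$, by sorting each feature and by Lemma~\ref{lem:list}. A stage with all its descendants takes $H'$ times as long. We charge a rebuild to the more than $\alpha\gamma a_v/8$ increments of $c_v$. An update makes at most $H'$ increments, so the amortized time is $O(dH'^2\log n/(\alpha\gamma))=O(d\log^3n/(\alpha\beta^3))$.

\medskip
\noindent\textbf{Feasibility.}
By~(i), every leaf has Gini index below $\alpha$. Now consider a node of the tree that belongs to an internal stage $v$. Its active examples differ from $A_v$ by at most $2\gamma a_v+c_v\le3\gamma a_v$ updates. They include more than half of $A_v$ and at least one example of $P_v$, so their Gini index is positive. In case~3, fact~(i) bounds all gains at the node by $\beta/2+9\gamma<\beta$, so any split is admissible. In case~2 the split is within $6c_v/a_v<\beta$ of the best.

\medskip
\noindent\textbf{Depth.}
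Let $T^*$ be any tree that fits $S$, and let $v$ be a stage of case~3. Follow its center in $T^*$ for $\lfloor(k_v-1)/(32\gamma)\rfloor$ splits, or until a leaf is reached. By Lemma~\ref{lem:list}, the active examples reaching that node include more than half of $A_v$ and at least one example of $P_v$. They do not share one label, so the node is internal. Thus more than $a_v/2\ge|S[B_v]|/4$ examples of $S[B_v]$ have depth at least $(k_v-1)/(32\gamma)$ in $T^*$. This gives
\[
k_v\le1+32\gamma\cdot\operatorname{height}(T^*),\qquad
k_v\,|S[B_v]|\le\sum_{(x,y)\in S[B_v]}\big(1+128\gamma\depth_{T^*}(x)\big).
\]
Both inequalities are trivial in case~2, where $k_v=1$. Summing them over the $H'$ levels, and using $\gamma H'=O(\log n)$, proves the bounds on the height and on the average depth. \qed

\end{document}
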